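\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\overline F}
\newcommand{\Gt}{\overline G}
\newcommand{\Ht}{\overline H}
\newcommand{\MDA}{\mathrm{MDA}(\Lambda)}

\begin{document}

\title{Exact criteria for subexponentiality and Gumbel attraction of phase-type and matrix-exponential scale mixtures}
\author{Claude}
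\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be the distribution of $S\cdot Y$, where $Y$ is phase-type, or more generally matrix-exponential, and $S$ is an independent positive random variable with unbounded support. We give a necessary and sufficient condition for $F$ to be subexponential. It is an integral test on the tail of $S$, it requires no regularity of that tail, and it involves $Y$ only through the highest order of the dominant poles of its Laplace transform. We also determine, in terms of the Laplace transform of $1/S$, exactly when $F$ is in the Gumbel domain of attraction. These criteria replace sufficient conditions which Rojas-Nandayapa and Xie obtained for phase-type distributions with real eigenvalues. The extension they conjectured holds for all phase-type distributions, but its Gumbel part fails for matrix-exponential ones, even when $S$ is geometric.
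\end{abstract}

\section{Introduction}

Let $Y\sim G$ and $S\sim H$ be independent positive random variables, and assume that $H$ has unbounded support. The product $X=S\cdot Y$ has distribution
\begin{equation}\label{mix}
 F(x)=\int_0^\infty G(x/s)\dd H(s),\qquad x\ge0.
\end{equation}
When $G$ is a phase-type (PH) distribution, $F$ is known as a \emph{phase-type scale mixture} with \emph{scaling distribution} $H$. We also allow $G$ to belong to the larger class of matrix-exponential (ME) distributions.

Such mixtures were proposed by \citet{BNS} as tractable heavy-tailed models for claim sizes. The standard heavy-tail approximations for sums require subexponentiality, and those for maxima require a domain of attraction, so one needs to know which scaling distributions produce these properties. \citet[Theorem~3.6]{RX} gave the following partial answer. Suppose that $G$ is PH, that its sub-intensity matrix has only real eigenvalues, and that $\eta$ is the size of the largest Jordan block of the dominant eigenvalue. Put $V(x)=\E[S^{1-\eta}\e^{-x/S}]$. If $V$ is a von Mises function, then $F$ is in the Gumbel domain of attraction $\MDA$. If in addition
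\begin{equation}\label{RXcond}
 \liminf_{x\to\infty}\frac{V(tx)V'(x)}{V'(tx)V(x)}>1\qquad\text{for all }t>1,
\end{equation}
then $F$ is subexponential, by a criterion of \citet{GR}. They conjectured that their results extend to all PH and ME distributions.

Other results come from the general theory of products. It is known that PH scale mixtures with unbounded scaling are long-tailed \citep{SC,Tang08}; see \citet{CJW} for factors with oscillating tails. For subexponentiality, the theorems of \citet{CS} and \citet{Tang06} assume that one factor is already subexponential, and so does the necessary and sufficient condition of \citet{XCWC}. \citet{ABBY} apply these theorems to PH scale mixtures. \citet{Tang08} also treats a convolution equivalent factor, but no ME distribution is of that kind. Products of two factors of Weibull type are studied by \citet{LT}, \citet{AD} and \citet{DFH}. Finally, if $G$ is exponential then $F$ has a decreasing hazard rate and the criterion of \citet{Pitman} applies, although it is a condition on $F$ rather than on $H$. We know of no earlier characterization of subexponentiality directly in terms of the tail of $H$, even for exponential $G$.

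Our first and main result is such a characterization. Let $\kappa(s)$ be the largest number $\kappa$ such that
\begin{equation*}
 \Prob\big(S\ge(1+u)s\mid S\ge s\big)\le\e^{-\kappa u}\qquad\text{for all }0<u\le1.
\end{equation*}
Every ME distribution has a tail of order $y^{\eta-1}\e^{-\lambda y}$ for some $\lambda>0$ and some integer $\eta\ge1$. Theorem~\ref{sub} shows that, for every ME distribution $G$ and every unbounded $H$, the mixture $F$ is subexponential if and only if
\begin{equation}\label{test}
 J_\eta(s):=\int_1^{\max\{1,\kappa(s)\}}v^{\eta-1}\,\Ht\Big(\frac{sv}{v+1}\Big)\dd v\longrightarrow0,\qquad s\to\infty,
\end{equation}
where $\Ht=1-H$. No domain of attraction is assumed for $F$ or $H$. In particular, $F$ is subexponential as soon as $\Ht(s)|\log\Ht(cs)|^\eta\to0$ for some $c>1$, a condition met by all subexponential and all Weibullian scaling distributions. The dependence on $\eta$ cannot be removed: for each $k$, there is a scaling distribution whose Erlang mixture is subexponential for order $k$ but not for order $k+1$.

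Our second result, Theorem~\ref{gum}, is a necessary and sufficient condition for $F\in\MDA$. For PH distributions, with real or complex eigenvalues, the von Mises condition on $V$ is necessary as well as sufficient. For ME distributions, each non-real dominant pole of highest order contributes one more condition, on the Laplace transform of $1/S$ along a ray in the complex plane. This condition can fail for geometric $S$, which disproves the ME part of the conjecture.

Section~\ref{sec2} contains notation and basic estimates. The two criteria are proved in Section~\ref{sec3}. Section~\ref{sec4} makes them explicit for discrete scaling distributions and contains the counterexamples, and Section~\ref{sec5} concludes. The facts we use from extreme value theory are stated in the Appendix.

\section{Preliminaries}\label{sec2}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $G$ and $H$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The maximum of $x$ and $y$ is $x\vee y$. A distribution $F$ on $(0,\infty)$ with unbounded support is \emph{subexponential}, written $F\in\mathcal S$, if $\overline{F*F}(x)\sim2\Ft(x)$ as $x\to\infty$.

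A distribution $G$ on $(0,\infty)$ is \emph{matrix-exponential} if its Laplace transform is rational. Equivalently, $\Gt(y)$ is a finite linear combination of functions $y^k\e^{-zy}$ with $\Re z>0$. Phase-type distributions, the laws of absorption times of finite Markov jump processes, are of this form. Among the terms with nonzero coefficient, let $\lambda$ be the smallest value of $\Re z$, and let $\eta-1$ be the largest power $k$ which occurs with $\Re z=\lambda$. Let $\Omega$ be the finite set of real $\omega$ for which the term $y^{\eta-1}\e^{-\lambda(1+\ii\omega)y}$ occurs.

Replacing $Y$ by $\lambda Y$ changes neither $\eta$ and $\Omega$ nor the membership of $F$ in $\mathcal S$ or $\MDA$. \emph{We therefore take $\lambda=1$ throughout.} Then
\begin{equation}\label{ME}
 \Gt(y)=y^{\eta-1}\e^{-y}\big(\Pi(y)+o(1)\big),\quad y\to\infty,\qquad
 \Pi(y)=\sum_{\omega\in\Omega}c_\omega\e^{-\ii\omega y},
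\end{equation}
with all $c_\omega\ne0$. The Laplace transform of a PH distribution has a unique pole of maximal real part \citep{OC}, so $\Omega=\{0\}$ for every PH distribution. In general $\Pi$ oscillates, but this does not affect the order of the tail.

\begin{Proposition}\label{MEbounds}
If $G$ is ME with density $g$, then $0\in\Omega$, $c_0>0$ and
\begin{equation*}
 g(y)\lesssim(1+y)^{\eta-1}\e^{-y}\asymp\Gt(y),\qquad y\ge0.
\end{equation*}
\end{Proposition}

\begin{proof}
The upper bounds for $g$ and $\Gt$ are immediate. The function
\begin{equation*}
 h(y)=y^{1-\eta}\e^yg(y)=\sum_{\omega\in\Omega}(1+\ii\omega)c_\omega\e^{-\ii\omega y}+o(1)
\end{equation*}
is nonnegative. Averaging $h(y)\e^{\ii\omega y}$ over $[1,M]$ and letting $M\to\infty$, we see that the limiting mean of $h$ is at least $|(1+\ii\omega)c_\omega|>0$. Hence $0\in\Omega$ and $c_0>0$. The oscillating terms have bounded primitives, so we can fix $M$ such that $\int_y^{y+M}h\ge1$ for all large $y$. Then $\Gt(y)\ge\int_y^{y+M}g\ge y^{\eta-1}\e^{-y-M}$ for large $y$. Monotonicity of $\Gt$ gives the lower bound on bounded intervals.
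\end{proof}

The test for subexponentiality needs less than the ME property. Put
\begin{equation*}
 b(y)=\e^y\,\Gt(y).
\end{equation*}
We call a distribution $G$ on $(0,\infty)$ \emph{gamma-like} (with rate one) if it has a density $g$ and
\begin{equation}\label{gammalike}
 g(y)\lesssim\Gt(y),\qquad b(y)\asymp b(z)\quad\text{for }0\le y\le z\le2y+1.
\end{equation}
By Proposition~\ref{MEbounds}, ME distributions are gamma-like with $b(y)\asymp(1+y)^{\eta-1}$. So are gamma distributions with any real shape $\eta\ge1$. Iterating \eqref{gammalike} gives a number $\sigma\ge0$ such that $b(y)/b(z)\lesssim\big(\frac{1+y}{1+z}\vee\frac{1+z}{1+y}\big)^\sigma$. In particular, for $y,z\ge0$ and $A\ge1$,
\begin{equation}\label{potter}
 b(Ay)\lesssim A^\sigma b(y),\qquad \Gt(y)\lesssim(1+|y-z|)^\sigma\e^{z-y}\,\Gt(z).
\end{equation}

\subsection{Scale mixtures}

From now on $H$ is a distribution on $(0,\infty)$ with unbounded support, $G$ is gamma-like, and $F$ is given by \eqref{mix}. We write
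\begin{equation*}
 T=1/S,\qquad Q(s)=\Prob(S\ge s),\qquad U(t)=\Prob(T\le t).
\end{equation*}
Thus $\Ft(x)=\E\,\Gt(xT)$, $U(t)=Q(1/t)>0$ for $t>0$, and $U(t)\to0$ as $t\downarrow0$. The inequality $\Ft(x)\ge U(\delta/2)\Gt(\delta x/2)$ gives the familiar fact that
\begin{equation}\label{heavy}
 \e^{-\delta x}=o(\Ft(x))\qquad\text{for every }\delta>0.
\end{equation}
The function $\kappa$ of the Introduction is
\begin{equation}\label{kappa}
 \kappa(s)=\inf_{0<u\le1}\frac1u\log\frac{Q(s)}{Q((1+u)s)}\in[0,\infty).
\end{equation}
For instance, if $H$ has a continuous increasing hazard rate $r$, then $\kappa(s)=sr(s)$.

\section{Tail behavior under general scaling}\label{sec3}

We treat subexponentiality first and the Gumbel domain of attraction second. The two arguments are independent of each other.

\subsection{Subexponentiality}

\begin{theorem}\label{sub}
Let $G$ be gamma-like and let $H$ be any distribution on $(0,\infty)$ with unbounded support. Then $F\in\mathcal S$ if and only if
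\begin{equation}\label{gentest}
 \lim_{s\to\infty}\int_1^{1\vee\kappa(s)}b(v)\,\Ht\Big(\frac{sv}{v+1}\Big)\dd v=0.
\end{equation}
In particular, if $G$ is PH or ME, then $F\in\mathcal S$ if and only if \eqref{test} holds.
\end{theorem}

We begin by rewriting both sides of the equivalence. Let $X_k=Y_k/T_k$, $k=1,2$, be independent copies of $X$, and put
\begin{equation*}
 B(x)=\Prob(X_1+X_2>x,\ X_1\le x,\ X_2\le x).
\end{equation*}
Since $\overline{F*F}=2\Ft-\Ft^2+B$, we have $F\in\mathcal S$ if and only if $B(x)=o(\Ft(x))$. Next, define
\begin{equation*}
 I(t,N)=\int_0^Nb(v)\,U\Big(t+\frac t{v\vee1}\Big)\dd v,\qquad t>0,\ N\ge0.
\end{equation*}
The integral in \eqref{gentest} differs from $I(1/s,\kappa(s))$ by $O(U(2/s))$, so \eqref{gentest} is equivalent to
\begin{equation}\label{Itest}
 \lim_{t\downarrow0}I\big(t,\kappa(1/t)\big)=0.
\end{equation}
The function $I$ is nondecreasing in both arguments. By \eqref{potter},
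\begin{equation}\label{I1}
 I(t,N)\lesssim(1+N)^{\sigma+1}U(2t),
\end{equation}
and for $A\ge1$ the substitution $v=Av'$ gives
\begin{equation}\label{I2}
 I(t,AN)\le\int_0^{AN}b(v)\,U\Big(t+\frac t{(v/A)\vee1}\Big)\dd v\lesssim A^{\sigma+1}I(t,N).
\end{equation}

We say that $t>0$ is an \emph{$x$-record} if $U(r)\e^{-xr}\le U(t)\e^{-xt}$ for all $r\in[0,t]$. The first of two lemmas explains the role of $\kappa$.

\begin{Lemma}\label{record}
Every $t>0$ is a $(\kappa(1/t)/t)$-record. Conversely, if $t$ is an $x$-record with $x>0$, then $\kappa(1/t)\ge xt/2$.
\end{Lemma}

\begin{proof}
Write $r\in(0,t)$ as $r=t/(1+u)$, so that $(t-r)/t=u/(1+u)$. By \eqref{kappa} and monotonicity, $U(r)\le U(t)\exp(-\kappa(1/t)\min\{u,1\})$. The first claim follows because $\min\{u,1\}\ge u/(1+u)$. If $t$ is an $x$-record and $u\le1$, then $\log(U(t)/U(r))\ge xtu/(1+u)\ge xtu/2$, which is the second claim.
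\end{proof}

The second lemma isolates the contribution to $B(x)$ of two summands with comparable scales.

\begin{Lemma}\label{upper}
As $x\to\infty$, $B(x)\lesssim\E\big[\Gt(xT)I(T,xT)\big]+o(\Ft(x))$.
\end{Lemma}

\begin{proof}
By symmetry, $B(x)\le2\E[\varphi(xT_1,xT_2);\,T_1\le T_2]$, where
\begin{equation*}
 \varphi(a,c)=\int_0^cg(y)\big[\Gt(a-ay/c)-\Gt(a)\big]\dd y.
\end{equation*}
Suppose first that $c>2a$. By \eqref{gammalike} and \eqref{potter},
\begin{equation*}
 \Gt(a-ay/c)-\Gt(a)=\int_0^{ay/c}g(a-z)\dd z\lesssim\frac{ay}c(1+y)^\sigma\e^{y/2}\,\Gt(a),
\end{equation*}
so $\varphi(a,c)\lesssim\Gt(a)a/c$. Put $\psi(t)=\E\min\{1,t/T\}$. Up to a constant, the event $\{T_2>2T_1\}$ contributes at most
\begin{equation*}
 \E[\Gt(xT)\psi(T)]\le\psi(\delta)\Ft(x)+\Gt(\delta x)
\end{equation*}
for any $\delta>0$. Since $\psi(0+)=0$, this contribution is $o(\Ft(x))$ by \eqref{heavy}.

Now let $a\le c\le2a$. Then $b(a-ay/c)\asymp b(c-y)$, and hence
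\begin{equation*}
 \varphi(a,c)\lesssim\e^{-a}\int_0^cb(y)b(c-y)\e^{-y(c-a)/c}\dd y
 \lesssim\Gt(a)\int_0^ab(y)\e^{-y(c-a)/(2a)}\dd y.
\end{equation*}
For the second inequality, note that the integral over $[c/2,c]$ is at most the one over $[0,c/2]$, and that $b(c-y)\asymp b(a)$ on the latter interval. Condition on $T_1=t$ and use $\e^{-w}=\int_w^\infty\e^{-\theta}\dd\theta$. With $A_\theta=1+2\theta$ we obtain
\begin{equation*}
 \E\big[\e^{-y(T_2-t)/(2t)};\,t\le T_2\le2t\big]\le\int_0^\infty\e^{-\theta}\,U\Big(t+\frac t{(y/A_\theta)\vee1}\Big)\dd\theta.
\end{equation*}
Multiply by $b(y)$ and integrate over $0\le y\le xt$. By \eqref{I2},
\begin{equation*}
 \E[\varphi(xt,xT_2);\,t\le T_2\le2t]\lesssim\Gt(xt)I(t,xt)\int_0^\infty\e^{-\theta}A_\theta^{\sigma+1}\dd\theta.
\end{equation*}
The last integral is finite, and the lemma follows on integrating over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sub}]
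\emph{Sufficiency.} Assume \eqref{Itest}, so that
\begin{equation*}
 \varepsilon(\delta):=U(2\delta)+\sup_{0<t\le\delta}I\big(t,\kappa(1/t)\big)\longrightarrow0,\qquad\delta\downarrow0.
\end{equation*}
For integers $j\ge1$ put $w_j=\Gt(j)U(j/x)$. By \eqref{potter},
\begin{equation}\label{sumw}
 \sum_{j\ge1}w_j=\E\sum_{j\ge xT}\Gt(j)\lesssim\Ft(x).
\end{equation}
Splitting according to the events $\{j-1<xT\le j\}$ gives
\begin{equation}\label{discr}
 \E\big[\Gt(xT)I(T,xT)\big]\lesssim\sum_{j\ge1}w_jI(j/x,j).
\end{equation}
Fix a small $\delta>0$. By \eqref{I1} and \eqref{heavy}, the terms with $j>\delta x$ have sum $O\big(\sum_{j>\delta x}j^{2\sigma+1}\e^{-j}\big)=o(\Ft(x))$. We estimate each remaining term by moving to a record on its left.

Let $j\le\delta x$ and $t=j/x$. The function $U(r)\e^{-xr/2}$ is upper semicontinuous, vanishes at $0$ and is positive for $r>0$. It therefore attains its maximum over $[0,t]$ at some $\tau\in(0,t]$, which is an $(x/2)$-record. Put $d=j-x\tau$ and $D=2d+2$. The choice of $\tau$ and Lemma~\ref{record} give
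\begin{equation}\label{tau}
 U(t)\le\e^{d/2}U(\tau),\qquad x\tau\le4\kappa(1/\tau).
\end{equation}
We claim that
\begin{equation}\label{claim}
 I(t,j)\lesssim D^{\sigma+1}\varepsilon(\delta).
\end{equation}
By \eqref{I1}, $I(t,D)\lesssim D^{\sigma+1}\varepsilon(\delta)$, which settles the case $j\le D$. If $j>D$, then $d<j/2$ and so $t<2\tau$. For $D<v\le j$ it follows that
\begin{equation*}
 t+\frac tv=\tau+\frac{td}j+\frac tv\le\tau+\frac{D\tau}v.
\end{equation*}
Moreover $j/D\le j/2<x\tau\le4\kappa(1/\tau)$. Two applications of \eqref{I2} now give
\begin{equation*}
 I(t,j)-I(t,D)\lesssim D^{\sigma+1}I(\tau,j/D)\lesssim D^{\sigma+1}I\big(\tau,\kappa(1/\tau)\big),
\end{equation*}
and \eqref{claim} is proved.

Let $\ell=\lceil x\tau\rceil$, so that $1\le\ell\le j$ and $j-\ell\le d<j-\ell+1$. By \eqref{potter} and \eqref{tau},
\begin{equation*}
 w_j\lesssim(1+j-\ell)^\sigma\e^{-(j-\ell)/2}w_\ell.
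\end{equation*}
The exponential factor absorbs the polynomial loss in \eqref{claim}, so that
\begin{equation*}
 w_jI(j/x,j)\lesssim\varepsilon(\delta)\,\e^{-(j-\ell)/4}w_\ell\le\varepsilon(\delta)\sum_{k=1}^j\e^{-(j-k)/4}w_k.
\end{equation*}
Sum over $j\le\delta x$ and use \eqref{sumw}, \eqref{discr} and Lemma~\ref{upper}. We obtain $\limsup_{x\to\infty}B(x)/\Ft(x)\lesssim\varepsilon(\delta)$, with a constant that does not depend on $\delta$. Hence $F\in\mathcal S$.

\smallskip
\emph{Necessity.} It suffices to prove that, for all $t>0$,
\begin{equation}\label{nec}
 I\big(t,\kappa(1/t)\big)\lesssim U(2t)+\Ft(1/t)+\sup_{x\ge2/t}\frac{B(x)}{\Ft(x)}.
\end{equation}
Write $\kappa=\kappa(1/t)$. If $\kappa<4$, then \eqref{nec} follows from \eqref{I1}. Otherwise put $x=\kappa/(2t)\ge2/t$. By Lemma~\ref{record}, $t$ is a $2x$-record, so $\Prob(x(t-T)\ge k)\le\e^{-2k}U(t)$ for $k\ge0$. Splitting according to the events $\{k\le x(t-T)<k+1\}$ and using \eqref{potter}, we get
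\begin{equation*}
 \E[\Gt(xT);\,T\le t]\lesssim\Gt(xt)U(t)\sum_{k\ge0}(k+2)^\sigma\e^{-k}\lesssim\Gt(xt)U(t).
\end{equation*}
Therefore $\Ft(x)\lesssim\E\,\Gt(x(T\vee t))$. For $0\le z\le x/2$, \eqref{gammalike} then yields
\begin{equation}\label{stretch}
 \Ft(x-z)\ge\E\,\Gt\big((x-z)(T\vee t)\big)\gtrsim\e^{tz}\,\E\,\Gt\big(x(T\vee t)\big)\gtrsim\e^{tz}\Ft(x).
\end{equation}

The event $\{X_1+X_2>x,\ X_1>1/t,\ X_2>1/t\}$ has probability at most $B(x)+2\Ft(x)\Ft(1/t)$. As $x/2\ge1/t$, it contains the event $\{X_2>1/t,\ X_1>x-\min\{X_2,x/2\}\}$. Hence \eqref{stretch} gives
\begin{equation*}
 \frac{B(x)}{\Ft(x)}+2\Ft(1/t)\gtrsim\E\big[\e^{t\min\{X,x/2\}};\,X>1/t\big]\ge\int_1^{\kappa/4}\e^v\,\Ft(v/t)\dd v.
\end{equation*}
If $Y>v+1$ and $T\le t+t/v$, then $X>v/t$. Thus
\begin{equation*}
 \e^v\Ft(v/t)\ge\e^v\,\Gt(v+1)U(t+t/v)\gtrsim b(v)U(t+t/v).
\end{equation*}
Since $I(t,1)\lesssim U(2t)$, this proves \eqref{nec} with $I(t,\kappa/4)$ on the left. Finally $I(t,\kappa)\lesssim I(t,\kappa/4)$ by \eqref{I2}.
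\end{proof}

In most applications it is not necessary to compute $\kappa$.

\begin{Corollary}\label{easy}
Let $G$ be ME and let $H$ have unbounded support.
\begin{enumerate}
 \item Whether $F\in\mathcal S$ depends on $G$ only through $\eta$. If it holds for one value of $\eta$, it holds for all smaller values.
 \item $F\in\mathcal S$ whenever there is a $c>1$ such that
 \begin{equation}\label{simple}
  \lim_{s\to\infty}\Ht(s)\,|\log\Ht(cs)|^\eta=0.
 \end{equation}
\end{enumerate}
\end{Corollary}

\begin{proof}
The first part holds because $J_\eta(s)$ is nondecreasing in $\eta$. For the second, choose $u\in(0,1]$ with $(1+u)^2\le c$ and put $r=s/(1+u)$. By \eqref{kappa}, $\kappa(s)\le u^{-1}|\log\Ht(cr)|$. Splitting the integral in \eqref{test} at $v=1/u$ gives
\begin{equation*}
 J_\eta(s)\le u^{-\eta}\big(\Ht(s/2)+\Ht(r)|\log\Ht(cr)|^\eta\big)\longrightarrow0.\qedhere
\end{equation*}
\end{proof}

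\begin{Example}[Common scaling distributions]
Condition \eqref{simple} holds for every $\eta$ if $\log\Ht(2s)=O(|\log\Ht(s)|)$. This covers the lognormal distribution, and every $H$ with $-\log\Ht(s)\asymp s^p$ for large $s$ and some $p>0$, hence all Weibullian distributions. It also covers every $H\in\mathcal S$, with or without atoms, because $\Ht(s)^2\le\overline{H*H}(2s)\sim2\Ht(2s)$. Much lighter tails, such as $\Ht(s)=\exp(1-\e^s)$, satisfy \eqref{simple} as well. So does any $H$, however irregular, which has a finite exponential moment and satisfies $\log|\log\Ht(s)|=o(s)$.
\end{Example}

\subsection{The Gumbel domain of attraction}

For $\Re z>0$, $x>0$ and $k=0,1,2,\dots$, define
\begin{equation*}
 L(z)=\E\,\e^{-zT},\qquad V_k(x)=(-1)^kL^{(k)}(x)=\E[T^k\e^{-xT}],\qquad a(x)=\frac{L(x)}{V_1(x)}.
\end{equation*}

\begin{theorem}\label{gum}
Let $G$ be ME and let $H$ have unbounded support. Then $F\in\MDA$ if and only if, as $x\to\infty$,
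\begin{equation}\label{vM}
 \frac{L(x)L''(x)}{L'(x)^2}\longrightarrow1
\end{equation}
and
\begin{equation}\label{NR}
 \frac{L((1+\ii\omega)x)}{L(x)}\longrightarrow0\qquad\text{for every }\omega\in\Omega\setminus\{0\}.
\end{equation}
In that case $a$ is an auxiliary function for $F$, and $\Ft(x)\sim c_0x^{\eta-1}V_{\eta-1}(x)$. For each $k\ge0$, condition \eqref{vM} holds if and only if $V_k$ is a von Mises function. If $G$ is PH, then \eqref{NR} is void.
\end{theorem}

The proof uses exponential tilting. Let $\Prob_x$ be the probability measure with density $\e^{-xT}/L(x)$ with respect to $\Prob$, and let $\E_x$ be the corresponding expectation.

\begin{Lemma}\label{conc}
Let $k\ge0$, $\theta\in\{0,1\}$ and $W(x)=\E[(\theta+xT)^k\e^{-xT}]$. Suppose that $W/R$ is eventually bounded away from $0$ and $\infty$, where $R$ is a von Mises function with auxiliary function $\alpha$. Put $Z=\alpha(x)T$. Then $Z\to1$ in $\Prob_x$-probability, and $\limsup_{x\to\infty}\E_x\e^{uZ}<\infty$ for every real $u$. In particular,
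\begin{equation}\label{Vj}
 V_j(x)\sim\alpha(x)^{-j}L(x),\qquad j=0,1,2,\dots
\end{equation}
\end{Lemma}

\begin{proof}
Let $\widetilde\Prob_x$ have density $(\theta+xT)^k\e^{-xT}/W(x)$, and put $N=x/\alpha(x)$, which tends to infinity. For fixed real $u$, replacing $x$ by $x+u\alpha(x)$ multiplies $\theta+xT$ by a factor between $1$ and $1+u/N$. By \eqref{A1},
\begin{equation*}
 \limsup_{x\to\infty}\widetilde\E_x\e^{-uZ}=\limsup_{x\to\infty}\frac{W(x+u\alpha(x))}{W(x)}\le C\e^{-u},
\end{equation*}
where $C$ does not depend on $u$. Markov's inequality gives $\limsup_{x\to\infty}\widetilde\Prob_x(|Z-1|>\epsilon)\le2C\e^{-u\epsilon}$ for all $u,\epsilon>0$. Letting $u\to\infty$, we obtain both assertions about $Z$ under $\widetilde\Prob_x$.

To pass to $\Prob_x$ we must control small values of $Z$. Fix $m>0$. By \eqref{A2}, for all large $x$ and all $z>0$,
\begin{equation*}
 \e^{-1}\widetilde\Prob_x(Z\le z)\le\widetilde\E_x\e^{-Z/z}\le\frac{W(x+\alpha(x)/z)}{W(x)}\le C(mz)^m.
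\end{equation*}
Thus each negative moment of $Z$ under $\widetilde\Prob_x$ is eventually bounded. The density of $\Prob_x$ with respect to $\widetilde\Prob_x$ is $\zeta/\widetilde\E_x\zeta$, where $\zeta=(\theta/N+Z)^{-k}\le Z^{-k}$. Under $\widetilde\Prob_x$, the variable $\zeta$ tends to $1$ in probability and has eventually bounded second moment, so $\widetilde\E_x\zeta\to1$. The Cauchy--Schwarz inequality now transfers both assertions to $\Prob_x$. By uniform integrability $\E_xZ^j\to1$, which is \eqref{Vj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gum}]
Condition \eqref{vM} says that $L$ is a von Mises function, with auxiliary function $a$. If it holds, Lemma~\ref{conc} applies with $W=R=L$, and \eqref{Vj} gives $V_kV_{k+2}/V_{k+1}^2\to1$. Hence every $V_k$ is a von Mises function. Conversely, if $V_k$ is a von Mises function, then so is $x^kV_k(x)$, and Lemma~\ref{conc} with $\theta=0$ gives \eqref{vM}.

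Assume \eqref{vM}, and put $Z=a(x)T$ and $N=x/a(x)\to\infty$. For fixed real $u$ and large $x$,
\begin{equation*}
 \Ft(x+ua(x))=L(x)\,\E_x\big[\e^{-uZ}b((N+u)Z)\big].
\end{equation*}
By Proposition~\ref{MEbounds}, $N^{1-\eta}b((N+u)Z)\lesssim(1+Z)^{\eta-1}$ for large $x$. Since $\Pi$ is bounded and Lipschitz and $Z\to1$, \eqref{ME} shows that
\begin{equation*}
 N^{1-\eta}b((N+u)Z)-\Pi(xT+u)\longrightarrow0\qquad\text{in $\Prob_x$-probability}.
\end{equation*}
Lemma~\ref{conc} provides uniform integrability, and therefore
\begin{equation}\label{expansion}
 \frac{\Ft(x+ua(x))}{N^{\eta-1}L(x)}=\e^{-u}\sum_{\omega\in\Omega}c_\omega m_\omega(x)\e^{-\ii\omega u}+o(1),
\end{equation}
where $m_\omega(x)=\E_x\e^{-\ii\omega xT}=L((1+\ii\omega)x)/L(x)$. If \eqref{NR} also holds, the right side of \eqref{expansion} tends to $c_0\e^{-u}$. Then $F\in\MDA$ by Theorem~\ref{classical}, and the asymptotic formula for $\Ft$ follows from the case $u=0$ and \eqref{Vj}.

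Conversely, let $F\in\MDA$. Then $\Ft\sim R$ for a von Mises function $R$ with some auxiliary function $\alpha$. By Proposition~\ref{MEbounds}, Lemma~\ref{conc} applies with $\theta=1$ and $k=\eta-1$. So \eqref{Vj} gives \eqref{vM} and $a\sim\alpha$. Consequently \eqref{expansion} holds, and $\Ft(x+ua(x))\sim\e^{-u}\Ft(x)$ by \eqref{A1}. Comparing \eqref{expansion} at $u$ and at $0$, and using $|m_\omega|\le1$, we find that
\begin{equation*}
 \sum_{\omega\in\Omega\setminus\{0\}}c_\omega m_\omega(x)\big(\e^{-\ii\omega u}-1\big)\longrightarrow0\qquad\text{for every real }u.
\end{equation*}
The functions $u\mapsto\e^{-\ii\omega u}-1$ with $\omega\ne0$ are linearly independent. Hence every subsequential limit of the bounded vector $(m_\omega(x))_{\omega\in\Omega\setminus\{0\}}$ is zero, which is \eqref{NR}.
\end{proof}

\begin{Remark}\label{conj}
Theorem~\ref{gum} extends the Gumbel part of Theorem~3.6 of \citet{RX} to all PH distributions. The subexponential part extends even to all ME distributions. Indeed, if $V=V_{\eta-1}$ is a von Mises function satisfying \eqref{RXcond}, their theorem applies to the Erlang distribution of order $\eta$, and Corollary~\ref{easy} carries the conclusion $F\in\mathcal S$ over to $G$. The remaining case, the Gumbel part for ME distributions, is disproved in Remark~\ref{counter}.
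\end{Remark}

\section{Discrete scaling distributions}\label{sec4}

We now turn to discrete scaling, which is the case used in ruin calculations. For log-concave probabilities on the integers, condition \eqref{vM} is automatic and the test \eqref{test} involves only two consecutive probabilities.

\begin{Proposition}\label{logconc}
Let $S$ take values in $\{1,2,\dots\}$ with probabilities $p_n>0$, and suppose that $r_n=\log(p_n/p_{n+1})$ is nondecreasing. Then \eqref{vM} holds, so $F\in\MDA$ for every PH distribution $G$. For every ME distribution $G$,
\begin{equation*}
 F\in\mathcal S\quad\Longleftrightarrow\quad\lim_{n\to\infty}p_n(nr_n)^\eta=0.
\end{equation*}
\end{Proposition}

\begin{proof}
Since the $p_n$ are summable, there is an $r>0$ with $r_n\ge r$ for large $n$. Put
\begin{equation*}
 \Delta_n=\log\frac{\Prob_x(S=n+1)}{\Prob_x(S=n)}=\frac x{n(n+1)}-r_n,
\end{equation*}
and let $m=m(x)$ be the first $n$ with $\Delta_n\le0$. Then $m\to\infty$ as $x\to\infty$, and
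\begin{equation*}
 \Delta_n\le r_m\Big(\frac{m(m+1)}{n(n+1)}-1\Big)\quad(n\ge m),\qquad
 \Delta_n\ge r_{m-1}\Big(\frac{m(m-1)}{n(n+1)}-1\Big)\quad(n<m).
\end{equation*}
Given $\epsilon\in(0,1/2)$, there is thus a $c>0$ such that, for large $x$, we have $\Delta_n\le-c$ when $n\ge(1+\epsilon)m$ and $\Delta_n\ge c$ when $n\le(1-\epsilon)m$. Summing geometric series gives $\Prob_x(|S-m|>2\epsilon m)=O(\e^{-c\epsilon m})$. As $m/S\le m$, it follows that $\E_x(m/S)^j\to1$ for $j=1,2$. This proves \eqref{vM} and also
\begin{equation}\label{am}
 a(x)\sim m(x).
\end{equation}

For the second assertion, note that $\kappa(s)=0$ unless $s$ is an integer. Let $n$ be large. Since $p_{j+k}\le\e^{-kr_n}p_j$ for $j\ge n$, we have $Q(n+k)\le\e^{-kr_n}Q(n)$ and $Q(n)\asymp p_n$. The former bound gives $\kappa(n)\ge nr_n$. The latter, with $u=1/n$ in \eqref{kappa}, gives $\kappa(n)\le n(r_n+O(1))$. Hence $\kappa(n)\asymp nr_n$. Finally $\Ht(nv/(v+1))=Q(n)$ for $v\ge n$, so
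\begin{equation*}
 J_\eta(n)=\eta^{-1}Q(n)\kappa(n)^\eta+O\big(n^\eta\,\Ht(n/2)\big).
\end{equation*}
The error term tends to zero because $\Ht$ decays at least exponentially, and Theorem~\ref{sub} applies.
\end{proof}

\begin{Example}[Doubly exponential scaling]
Let $p_n$ be proportional to $\exp(-\e^n)$. By Proposition~\ref{logconc}, $F\in\mathcal S\cap\MDA$ for every PH distribution $G$. On the other hand, \eqref{Vj} and \eqref{am} give $-V_k(x)/V_k'(x)\sim\log x$ for every $k$, so the limit in \eqref{RXcond} equals $1$. Thus \eqref{RXcond} is not necessary, even within the Gumbel domain.
\end{Example}

\begin{Example}[Dependence on $\eta$]\label{tower}
For every $\nu>0$ there is an integer-valued $S$ such that all its PH scale mixtures are in $\MDA$, and they are subexponential exactly when $\eta<\nu$.
\end{Example}

\begin{proof}
Let $q_1=1$ and $q_{n+1}=q_n\exp(-q_n^{-1/\nu})$. Then $q_n\le\e^{1-n}$, and we take $p_n$ proportional to $q_n$. The sequence $r_n=q_n^{-1/\nu}$ is increasing, and $p_n(nr_n)^\eta$ is a constant multiple of $n^\eta q_n^{1-\eta/\nu}$. This tends to zero if and only if $\eta<\nu$.
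\end{proof}

The choice $\nu=k+1$ separates the Erlang distributions of orders $k$ and $k+1$. With $\nu=1$, every PH scale mixture is heavy-tailed and in the Gumbel domain, and none is subexponential.

The next example shows that the lattice carrying $S$ can resonate with the oscillations of $\Gt$.

\begin{Example}[Geometric scaling]\label{geo}
Let $p_n=(\e^\gamma-1)\e^{-\gamma n}$ for $n\ge1$, where $\gamma>0$, and let $G$ be ME. Then $F\in\mathcal S$, and
\begin{equation*}
 F\in\MDA\quad\Longleftrightarrow\quad\gamma\omega\notin2\pi\mathbb Z\ \text{ for every }\omega\in\Omega\setminus\{0\}.
\end{equation*}
\end{Example}

\begin{proof}
Proposition~\ref{logconc} gives $F\in\mathcal S$ and \eqref{vM}, so it remains to examine \eqref{NR}. Put $\rho=\sqrt{\gamma x}$ and $\xi(y)=\sqrt{\gamma y}-\sqrt{x/y}$. Then $\xi$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and $\gamma y+x/y=2\rho+\xi(y)^2$. Writing $\phi(y)=\exp\{-(1+\ii\omega)\xi(y)^2\}$, we have
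\begin{equation*}
 L((1+\ii\omega)x)=(\e^\gamma-1)\,\e^{-2(1+\ii\omega)\rho}\,\Sigma_\omega(x),\qquad
 \Sigma_\omega(x)=\sum_{n\ge1}\e^{\ii\gamma\omega n}\phi(n).
\end{equation*}
The function $\phi$ vanishes at $0$ and at $\infty$, and its total variation equals $2|1+\ii\omega|$ for every $x$. If $\gamma\omega\notin2\pi\mathbb Z$, summation by parts therefore gives $\Sigma_\omega(x)=O(1)$.

If $\gamma\omega\in2\pi\mathbb Z$, which includes $\omega=0$, then $\Sigma_\omega(x)=\int_0^\infty\phi(y)\dd y+O(1)$. From $2\sqrt{\gamma y}=\xi+\sqrt{\xi^2+4\rho}$ we get
\begin{equation*}
 \frac\gamma{\sqrt\rho}\,\frac{\mathrm dy}{\mathrm d\xi}=\frac{\big(\xi+\sqrt{\xi^2+4\rho}\big)^2}{2\sqrt\rho\,\sqrt{\xi^2+4\rho}}.
\end{equation*}
This tends to $1$ for fixed $\xi$, and is at most $2\sqrt{\xi^2+4}$ when $\rho\ge1$. By dominated convergence, $\Sigma_\omega(x)\sim\gamma^{-1}\sqrt{\pi\rho/(1+\ii\omega)}$. Hence
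\begin{equation*}
 \lim_{x\to\infty}\frac{|L((1+\ii\omega)x)|}{L(x)}=
 \begin{cases}(1+\omega^2)^{-1/4},&\gamma\omega\in2\pi\mathbb Z,\\ 0,&\text{otherwise},\end{cases}
\end{equation*}
and the claim follows from Theorem~\ref{gum}.
\end{proof}

\begin{Remark}\label{counter}
Take $\gamma=1$ in Example~\ref{geo}, and let $G$ have density proportional to $\e^{-y}(2+\cos2\pi y)$. This is an ME distribution with $\eta=1$ and $\Omega=\{0,\pm2\pi\}$. The function $V=L$ is a von Mises function, and it satisfies \eqref{RXcond} because $a(x)\sim\sqrt x$ by \eqref{am}. Nevertheless $F\notin\MDA$. Thus Theorem~3.6 of \citet{RX} does not extend to ME distributions. Since $\Ft\asymp L$ is rapidly varying, $F$ is in no maximum domain of attraction at all.
\end{Remark}

\subsection{Geometric progressions}

\citet{RX} recommend supports in geometric progression for numerical work. For these supports the simple condition \eqref{simple} is exact.

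\begin{Proposition}
Let $c>1$, let $S$ be unbounded with values in $\{c^n:n\ge0\}$, and put $Q_n=\Prob(S\ge c^n)$. For every ME distribution $G$,
\begin{equation*}
 F\in\mathcal S\quad\Longleftrightarrow\quad\lim_{n\to\infty}Q_n|\log Q_{n+1}|^\eta=0.
\end{equation*}
\end{Proposition}

\begin{proof}
For $c^{n-1}\le s<c^n$ we have $\Ht(s)=Q_n$ and $\Ht(cs)=Q_{n+1}$. So the stated condition is \eqref{simple}, and it is sufficient. Conversely, \eqref{kappa} and \eqref{test} give
\begin{equation*}
 \kappa(c^n)\ge\log(Q_n/Q_{n+1}),\qquad J_\eta(c^n)\ge\eta^{-1}Q_n\big(\kappa(c^n)^\eta-1\big).
\end{equation*}
If $F\in\mathcal S$, Theorem~\ref{sub} therefore implies $Q_n(\log(Q_n/Q_{n+1}))^\eta\to0$. As $Q_n|\log Q_n|^\eta\to0$, the condition follows.
\end{proof}

If the probabilities of Example~\ref{tower} with $\nu=\eta$ are placed on the points $c^n$, then $Q_n|\log Q_{n+1}|^\eta$ stays bounded away from $0$ and $\infty$, and $F\notin\mathcal S$. Hence in \eqref{simple} convergence to zero cannot be weakened to boundedness, and the exponent $\eta$ cannot be lowered.

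\section{Conclusion}\label{sec5}

For PH and ME scale mixtures with unbounded scaling, subexponentiality and Gumbel attraction depend on different features of $G$. Subexponentiality depends only on the order $\eta$, and is decided by the test \eqref{test} on the tail of $H$. By Corollary~\ref{easy}, it can fail only if that tail has extremely steep drops. Gumbel attraction depends only on the set of frequencies $\Omega$, so it holds either for all PH distributions or for none. Our criterion for it is expressed through the Laplace transform of $1/S$; we have not obtained an equivalent local condition on $\Ht$ comparable to \eqref{test}.

\begin{thebibliography}{99}
\small

\bibitem[Albrecher et~al.(2023)]{ABBY}
Albrecher, H., Bladt, M., Bladt, M. and Yslas, J. (2023). Continuous scaled phase-type distributions. \emph{Stochastic Models} 39, 293--322. arXiv:2103.02457.

\bibitem[Arendarczyk and D\k{e}bicki(2011)]{AD}
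Arendarczyk, M. and D\k{e}bicki, K. (2011). Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} 17, 194--210.

\bibitem[Bladt et~al.(2015)]{BNS}
Bladt, M., Nielsen, B.~F. and Samorodnitsky, G. (2015). Calculation of ruin probabilities for a dense class of heavy tailed distributions. \emph{Scandinavian Actuarial Journal} 2015, 573--591.

\bibitem[Cline and Samorodnitsky(1994)]{CS}
Cline, D.~B.~H. and Samorodnitsky, G. (1994). Subexponentiality of the product of independent random variables. \emph{Stochastic Processes and their Applications} 49, 75--98.

\bibitem[Cui et~al.(2019)]{CJW}
Cui, Z., Jiang, G. and Wang, Y. (2019). On the long tail property of product convolution. arXiv:1901.01399.

\bibitem[D\k{e}bicki et~al.(2018)]{DFH}
D\k{e}bicki, K., Farkas, J. and Hashorva, E. (2018). Extremes of randomly scaled Gumbel risks. \emph{Journal of Mathematical Analysis and Applications} 458, 30--42. See also arXiv:1312.7132.

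\bibitem[Embrechts et~al.(1997)]{EKM}
Embrechts, P., Kl\"uppelberg, C. and Mikosch, T. (1997). \emph{Modelling Extremal Events for Insurance and Finance}. Springer, Berlin.

\bibitem[Goldie and Resnick(1988)]{GR}
Goldie, C.~M. and Resnick, S. (1988). Distributions that are both subexponential and in the domain of attraction of an extreme-value distribution. \emph{Advances in Applied Probability} 20, 706--718.

\bibitem[Liu and Tang(2010)]{LT}
Liu, Y. and Tang, Q. (2010). The subexponential product convolution of two Weibull-type distributions. \emph{Journal of the Australian Mathematical Society} 89, 277--288.

\bibitem[O'Cinneide(1990)]{OC}
O'Cinneide, C.~A. (1990). Characterization of phase-type distributions. \emph{Stochastic Models} 6, 1--57.

\bibitem[Pitman(1980)]{Pitman}
Pitman, E.~J.~G. (1980). Subexponential distribution functions. \emph{Journal of the Australian Mathematical Society, Series A} 29, 337--347.

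\bibitem[Rojas-Nandayapa and Xie(2018)]{RX}
Rojas-Nandayapa, L. and Xie, W. (2018). Asymptotic tail behaviour of phase-type scale mixture distributions. \emph{Annals of Actuarial Science} 12, 412--432. Numbering as in arXiv:1502.01811.

\bibitem[Su and Chen(2006)]{SC}
Su, C. and Chen, Y. (2006). On the behavior of the product of independent random variables. \emph{Science in China, Series A} 49, 342--359.

\bibitem[Tang(2006)]{Tang06}
Tang, Q. (2006). The subexponentiality of products revisited. \emph{Extremes} 9, 231--241.

\bibitem[Tang(2008)]{Tang08}
Tang, Q. (2008). From light tails to heavy tails through multiplier. \emph{Extremes} 11, 379--391.

\bibitem[Xu et~al.(2018)]{XCWC}
Xu, H., Cheng, F., Wang, Y. and Cheng, D. (2018). A necessary and sufficient condition for the subexponentiality of the product convolution. \emph{Advances in Applied Probability} 50, 57--73.

\end{thebibliography}

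\section{Appendix}

We collect here the standard facts on the Gumbel domain used above. A \emph{von Mises function} is a function which, for $x\ge x_0$, has the form
\begin{equation*}
 R(x)=c\exp\Big(-\int_{x_0}^x\frac{\mathrm dy}{\alpha(y)}\Big),
\end{equation*}
where $c>0$ and the \emph{auxiliary function} $\alpha$ is positive and locally absolutely continuous, with $\alpha'(x)\to0$. A positive $C^2$ function $R$ with $R'<0$ is a von Mises function if and only if $RR''/(R')^2\to1$, because $\alpha=-R/R'$ has derivative $RR''/(R')^2-1$.

\begin{theorem}[{\citealp[Theorems 3.3.26 and 3.3.27]{EKM}}]\label{classical}
For a distribution $F$ with infinite right endpoint, the following are equivalent:
\begin{enumerate}
 \item $F\in\MDA$;
 \item $\Ft\sim R$ for some von Mises function $R$;
 \item there is a positive function $\alpha$, called an auxiliary function for $F$, such that $\Ft(x+u\alpha(x))/\Ft(x)\to\e^{-u}$ for every real $u$.
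\end{enumerate}
\end{theorem}

Let $R$ be a von Mises function. From $\alpha'\to0$ we get $\alpha(x)=o(x)$, and $\alpha(x+u\alpha(x))\sim\alpha(x)$ locally uniformly in $u$. Hence $R$ is rapidly varying, and
\begin{equation}\label{A1}
 \frac{R(x+u\alpha(x))}{R(x)}\longrightarrow\e^{-u}\qquad\text{locally uniformly in }u\in\mathbb R.
\end{equation}
Given $m>0$, we have $\alpha(x+y)\le\alpha(x)+y/m$ for all large $x$ and all $y\ge0$. Integration gives, for all large $x$,
\begin{equation}\label{A2}
 \frac{R(x+u\alpha(x))}{R(x)}\le\Big(1+\frac um\Big)^{-m}\qquad\text{for all }u\ge0.
\end{equation}
Finally, $x^kR(x)$ is again a von Mises function. Its auxiliary function is $\alpha/(1-k\alpha/x)$ for large $x$, whose derivative $(\alpha'-k\alpha^2/x^2)/(1-k\alpha/x)^2$ tends to zero.

\end{document}
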